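# Bidiagonally preconditioned GAOR methods with polylogarithmic iteration counts for weighted least squares problems on grids

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the normal equations for recovering $n$ values on a two- or three-dimensional grid of side $N$ from weighted differences. The boundary values are fixed, and the weights are arbitrary within a fixed range. For all sufficiently large $N$ we construct an ordering and a two-block partition of the unknowns, a positive row scaling, and a bidiagonal preconditioner $I+S$. With these, the GAOR method reduces every error by a factor $\eta\le 1/2$ in $O(\log^{200}n\,\log(1/\eta))$ steps in exact arithmetic. The entries of $S$ are unrestricted in sign and may join distant grid points. In contrast, order $N^2$ steps are necessary under the usual sign conditions, and order $N$ steps are necessary if $S$ stays within the pattern of the coefficient matrix. The result is an existence theorem with very large constants.

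**Keywords** Bidiagonal preconditioner, GAOR method, weighted linear least squares problem, iteration complexity, comparison theorem.

**MSC(2010)** 65F10, 65F08, 65F50.

## 1. Introduction

Let $d\in\{2,3\}$, $\Omega=\{1,\dots,N-1\}^d$ and $n=(N-1)^d$. An unknown function $y$ vanishes outside $\Omega$, and its difference is measured along every lattice edge that meets $\Omega$. The edge $xx'$ has weight $\kappa_{xx'}\in[1,\Gamma]$. With $A$ the incidence matrix and $W^{-1}=\operatorname{diag}(\kappa)$, minimizing $(Ay-b)^TW^{-1}(Ay-b)$ leads to

$$Hy=f,\qquad H=A^TW^{-1}A,\qquad e^*He=\sum_{xx'}\kappa_{xx'}|e(x)-e(x')|^2. \tag{1.1}$$

The matrix $H$ is a symmetric M-matrix. It also discretizes a diffusion equation with rough coefficients.

Divide the unknowns into blocks of sizes $n_1,n_2$. The generalized AOR (GAOR) method of Yuan and Jin [17], applied to $PHy=Pf$, has the iteration matrix

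$$T=I-\omega\begin{bmatrix}I&0\\-\gamma(PH)_{21}&I\end{bmatrix}PH. \tag{1.2}$$

Bidiagonal preconditioners $I+S$ go back to Gunawardena, Jain and Snyder [5], and free parameters were added in [7]. Shen, Shao and Zhang [14] used one in the first block of the GAOR method. Miao, Wang and Wang [10] combined it with a second bidiagonal block [18] and a sparse coupling block [19]. These papers use nonnegativity to compare spectral radii; see [12] for general nonnegative preconditioners. Such comparisons leave open how large the acceleration can be.

For equal weights, Jacobi's method needs about $N^2$ steps and optimal SOR about $N$ [16]. Nearly linear work is attained by multigrid [6], by chains of sparse matrices [11], and by sparse triangular factorizations [1, 8, 13]. We prove that multiplication by one bidiagonal matrix is also enough. For every system (1.1) with $N$ large, there are an ordering, a partition and a preconditioner

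$$P=\begin{bmatrix}I_{n_1}+S&0\\0&I_{n_2}\end{bmatrix}D,\qquad
S=\begin{bmatrix}0&&&\\ s_2&0&&\\ &\ddots&\ddots&\\ &&s_{n_1}&0\end{bmatrix}, \tag{1.3}$$

with $D$ positive and diagonal, for which the iteration count is polylogarithmic in $n$ (Theorem 4.1). This is the shape used in [14], applied to the scaled system $DHy=Df$. In [10, 14], however, each $s_i$ is a multiple of the corresponding entry of the coefficient matrix. Here it is any real number, and Theorem 4.2 shows that this freedom is needed. We know of no published result of this kind for bidiagonal preconditioners.

We bound the norms of the powers of $T$, since the spectral radius alone can mislead. Friedland's theorem [3] gives a complex diagonal $P$ with $I-PH$ nilpotent, but it does not control the first $n-1$ steps. Acceleration by an unrestricted skew-symmetric term, with norm bounds, is studied in [9].

The proof uses small groups of unknowns to delay, copy and add signals, so that the iteration runs a feedback network inside its own error vector. The obstacle is that our copying and adding elements do not transmit constant signals, whereas the slow error components are almost constant in time. We overcome it by a sparse factorization, which reduces the troublesome Taylor coefficients at zero frequency to a diagonal matrix. Scalar feedback loops then cancel that diagonal. The design borrows internal models [4] and interpolation by invertible analytic functions [15] from control theory.

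## 2. Preliminaries

Fix $\Gamma\ge1$, $0<\omega\le1$ and $0\le\gamma\le1$. Positive constants $c,C$ depend only on these numbers and may change from line to line. We always assume $N$ sufficiently large. Norms are Euclidean or spectral, $|x-x'|$ is the maximum-norm distance, and $e_x$ is a coordinate vector. Put

$$\nu=\lceil\log_2n\rceil,\quad m=2\nu^3,\quad \varepsilon=1/m,\quad \ell=\nu^8,\quad s=\nu^{43},\quad \mu=\nu^{-180}.$$

A factor $e^{C\nu^7}$ can be absorbed into $e^{-c\ell}$, and we do this without comment. The points of $\Pi=\Omega\cap s\mathbb Z^d$ are called *ports*.

Section 3 supplies a real matrix $Q$ with the following properties.

- $Q+Q^T\succeq cI$ and $\|Q\|\le C$.
- $Q$ and $M=Q^{-1}$ couple only points at distance at most $C$.
- The rows and columns of $Q$ at the ports are those of the identity.

Then also $M+M^T\succeq cI$ and $\|M\|\le C$. Write $\Phi(\lambda)=H+\lambda M$.

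Let $a_j=2^{-j}/\varepsilon$ for $0\le j\le J$, where $J\le\nu$ is the first index with $a_J\le s^{-4}$. With $q_0=3/(4\Gamma+12)$, define

$$\tau_j=\frac{a_j}{\lambda+a_j},\qquad \tau=\tau_0=\frac1{1+\varepsilon\lambda},\qquad t=\frac1{\lambda^2+\lambda+q_0},\qquad h=\lambda t.$$

For a constant $c_1\in(0,\frac12)$, let $\Sigma$ be the union of the discs $|\lambda+a_j|<(1-c_1)a_j$. Let $\mathcal O$ be its complement in the Riemann sphere, and put

$$\mathcal D=\{\lambda\in\mathbb C:\ |1+\varepsilon\lambda|\ge1-\mu\}.$$

On $\mathcal D$ we have $|\lambda+a_j|\ge a_j-\mu/\varepsilon$. Hence $\mathcal D\subset\mathcal O$, and $|\tau_j|\le1+c_1$ and $|\tau|\le1+1/m$ on $\mathcal D$. Also $|\tau|\le2$ on $\mathcal O$, and $\mathcal O$ contains the disc $|\lambda|\le n^{-2}$.

**Lemma 2.1.** *Let $\beta$ be a positive integer. If $e\in\mathbb C^\Omega$ vanishes on $\beta\mathbb Z^d$, then $\|e\|^2\le C\beta^3e^*He$. In particular, $H\succeq cN^{-3}I$.*

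*Proof.* Extend $e$ by zero and take a cube of side $\beta$ with corners in $\beta\mathbb Z^d$. Let $\mathcal E$ be the sum of squared differences along its edges. The normalized cosine eigenvectors of its graph Laplacian are bounded by $C\beta^{-d/2}$, and their eigenvalues are at least $c|k|^2/\beta^2$. For $x,x'$ in the cube, the Cauchy–Schwarz inequality gives

$$|e(x)-e(x')|^2\le C\beta^{2-d}\mathcal E\sum_{0\ne k\in\{0,\dots,\beta\}^d}|k|^{-2}\le C\beta^{3-d}\mathcal E.$$

Take a corner for $x'$, and sum over $x$ and over the cubes. The last claim is the case $\beta=N$. □

**Lemma 2.2.** *The constant $c_1$ can be chosen so that $|h|,|t|\le C$ on $\mathcal O$ and*

$$|e^*\Phi(\lambda)e|\ge c\,(e^*He+|\lambda|\,\|e\|^2) \tag{2.1}$$

*for all finite $\lambda\in\mathcal O$ and all $e$ vanishing on $\Pi$. If $|\lambda|\le n^{-2}$, then (2.1) and $\operatorname{Re}e^*\Phi e\ge n^{-2}\|e\|^2$ hold for every $e$.*

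*Proof.* For $e\ne0$ vanishing on $\Pi$, put $\zeta=-e^*He/e^*Me$. By Lemma 2.1, $cs^{-3}\le|\zeta|\le C$. Also $\operatorname{Re}\zeta\le-c_0|\zeta|$ for a constant $c_0\le1$. Choose $a_j\in[\,|\zeta|/c_0,\ 2|\zeta|/c_0]$. Then

$$|\zeta+a_j|^2\le a_j^2-c_0|\zeta|a_j\le(1-c_0^2/2)a_j^2.$$

With $c_1=c_0^2/8$, every $\lambda\in\mathcal O$ satisfies $|\lambda-\zeta|\ge c_1a_j$, and hence $|\lambda-\zeta|\ge c(|\lambda|+|\zeta|)$. Multiplication by $|e^*Me|$ gives (2.1). The same distance estimate applies to the two negative poles of $t$, and this bounds $h$ and $t$. The last assertion follows from $H\succeq cN^{-3}I$ and $n^{-2}=o(N^{-3})$. □

The next lemma uses the argument of Combes and Thomas [2].

**Lemma 2.3.** *Let $X\subset\Omega$ miss $\beta\mathbb Z^d$, and suppose that (2.1) holds for all $e$ supported in $X$. Then*

$$|(\Phi_{XX}^{-1})_{xx'}|\le C\beta^3\exp(-c|x-x'|\beta^{-3/2}).$$

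*Proof.* Fix $x'$ and let $V=\operatorname{diag}(\exp(\alpha|x-x'|))$, where $0<\alpha\le1$. Pair the two terms belonging to each edge and use $|\operatorname{Im}(\bar ab)|\le|a||b-a|$. Since $M$ has bounded range,

$$|e^*(V\Phi V^{-1}-\Phi)e|\le C\big(\alpha\|e\|(e^*He)^{1/2}+\alpha^2\|e\|^2+\alpha|\lambda|\,\|e\|^2\big).$$

Let $\alpha$ be a small constant times $\beta^{-3/2}$. For $e$ supported in $X$, Lemma 2.1 shows that the right side is at most half the lower bound in (2.1). Thus $\|V\Phi_{XX}^{-1}V^{-1}\|\le C\beta^3$, and the $(x,x')$ entry gives the claim. □

With $X_0=\Omega\setminus\Pi$, the Schur complement of $\Phi$ on the ports is

$$F(\lambda)=\lambda I+Z(\lambda),\qquad Z=H_{\Pi\Pi}-H_{\Pi X_0}\Phi_{X_0X_0}^{-1}H_{X_0\Pi}.$$

By the last two lemmas,

$$|Z_{xx'}|\le Cs^3\exp(-c|x-x'|s^{-3/2})\quad\text{on }\mathcal O. \tag{2.2}$$

Call a matrix function $E$ *elementary* if $E-I$ is supported on $R\times R'$ for two fixed disjoint index sets $R,R'$. Then $E^{-1}=2I-E$. The following factorization is in the spirit of the multiscale elimination in [13].

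**Lemma 2.4.** *On $|\lambda|\le n^{-2}$ we have*

$$F=E_1\cdots E_r\Lambda+O(e^{-c\ell}),\qquad r\le C\nu.$$

*Here the $E_i$ are elementary, with at most $C\nu\ell^3n/s$ nonzero entries in all, and $\Lambda$ is diagonal with $\operatorname{Re}\Lambda_{xx}\ge n^{-C}$. All factors are analytic, real for real $\lambda$, and bounded by $n^C$.*

*Proof.* We use a standard fact. If a matrix has Hermitian part $\succeq aI\succ0$ and norm at most $a'$, then principal submatrices of its Schur complements have Hermitian part $\succeq aI$ and norm at most $a'+a'^2/a$.

Put $\Pi_j=\Omega\cap2^js\mathbb Z^d$, $\beta_j=2^{j+1}s$ and $\ell_j=\lceil\ell\beta_j^{3/2}\rceil$. Tile $\mathbb Z^d$ by cubes with $\ell_j$ points per side. Colour them with $2^d$ colours so that different cubes of one colour are more than $\ell_j$ apart. Split each $\Pi_j\setminus\Pi_{j+1}$ by colour, and eliminate the resulting $O(\nu)$ classes from $F$ in order of increasing $j$. This expresses $F$ as a block diagonal matrix with $O(\nu)$ elementary factors on either side.

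Consider a class $V$ of level $j$. Let $X$ consist of $X_0$ and the earlier classes, let $X'=X\cup V$, and let $R=\Omega\setminus X'$. The pivot is $\Phi_{VV}-\Phi_{VX}\Phi_{XX}^{-1}\Phi_{XV}$. The multipliers are submatrices of $\Phi_{RX'}\Phi_{X'X'}^{-1}$ and $\Phi_{X'X'}^{-1}\Phi_{X'R}$.

Since $X'$ misses $\beta_j\mathbb Z^d$, Lemma 2.3 bounds all these entries by $n^C$, and by $e^{-c\ell}$ at distances above $\ell_j$. Delete the latter entries. The whole product changes by at most $n^{C\nu}e^{-c\ell}$. The number of entries retained at level $j$ is at most

$$C|\Pi_j|(\ell_j/\beta_j)^d\le C\ell^dn\beta_j^{-d/2}\le C\ell^3n/\beta_j.$$

Each truncated pivot is block diagonal over the cubes and has Hermitian part $\succeq\frac12n^{-2}I$. In all these small blocks simultaneously, eliminate the first half of the indices. This produces two elementary factors and halves the block sizes. After at most $\nu$ such rounds the middle factor is diagonal. The fact stated first gives the norm bounds, and each round adds at most $C\ell^3n/s$ entries. □

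We now regard functions of $\lambda$ also as functions of $\tau$. The points $\lambda=0,\infty$ correspond to $\tau=1,0$. The only zeros of $\tau h^m$ are one of order $m$ at $\tau=1$ and one of order $m+1$ at $\tau=0$. Write $[f]_a^k$ for the Taylor polynomial of degree $k$ at $\tau=a$, and set

$$\mathcal I_1f=\tau^{m+1}[\tau^{-m-1}f]_1^{m-1},\qquad
\mathcal I_0f=(1-\tau)^m[(1-\tau)^{-m}f]_0^m,\qquad \mathcal I=\mathcal I_0+\mathcal I_1.$$

Then $f-\mathcal If$ is divisible by $\tau h^m$. Cauchy's estimates give, on $|\tau|\le2$,

$$|\mathcal I_1f|\le e^{C\nu^4}\sup_{|\lambda|\le n^{-2}}|f|,\qquad |\mathcal I_0f|\le C^m\sup_{|\tau|\le1/2}|f|. \tag{2.3}$$

A *term* is a real multiple of $\tau_j^i$ with $0\le j\le J$ and $0\le i\le\ell$.

**Lemma 2.5.** *There is a linear map $\mathcal R$, defined on real rational functions without poles in $\mathcal O$, such that $\mathcal Rf$ is a sum of at most $C\nu\ell$ terms. If $|f|\le1$ on $\mathcal O$, then the coefficients of $\mathcal Rf$ and its values on $\mathcal D$ are bounded by $e^{C\nu^4}$, and*

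$$\varepsilon\tau h^m\mathcal Rf=f-\mathcal If+O(e^{-c\ell})\quad\text{on }\mathcal D.$$

*Proof.* The function $f_1=(f-\mathcal If)/(\varepsilon\tau h^m)$ is analytic on $\mathcal O$. Since $|\tau|,|h|\ge n^{-C}$ on $\partial\Sigma$, the maximum principle and (2.3) give $|f_1|\le e^{C\nu^4}$. For $\lambda\in\mathcal D$,

$$f_1(\lambda)=f_1(\infty)+\frac1{2\pi\mathrm i}\int_{\partial\Sigma}\frac{f_1(\zeta)}{\lambda-\zeta}\,d\zeta.$$

On the part of $\partial\Sigma$ that lies on the $j$th circle, expand

$$\frac1{\lambda-\zeta}=\frac1{a_j}\sum_{i\ge0}\Big(\frac{\zeta+a_j}{a_j}\Big)^i\tau_j^{i+1}.$$

The ratio has modulus at most $1-c_1^2$. Define $\mathcal Rf$ by keeping the summands with $i<\ell$. Its coefficients are real by conjugate symmetry, and it differs from $f_1$ by $O(e^{-c\ell})$ on $\mathcal D$. □

## 3. Preconditioned GAOR methods

### 3.1. Three bidiagonal elements

A nonzero off-diagonal entry in position $(x',x)$ is called a *link* $x\to x'$. If the links of a matrix form disjoint directed paths, then listing the paths consecutively makes the matrix lower bidiagonal.

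An *element* is a diagonal block of $Q$ on a bounded set of grid points, its *sites*. Some sites without an incoming link are its *inputs*, and some without an outgoing link are its *outputs*. We specify a block by its action on $r=He$.

We repeatedly use one device. Suppose that $r(x_i)=\rho_ir(x_{i-1})$ for $1\le i\le k$, whenever $e$ lies in a given subspace. To *shield* $x_1,\dots,x_k$ from $x_0$ means to put

$$(Qr)(x_i)=\vartheta^i\big(r(x_i)-\rho_ir(x_{i-1})\big),$$

where $\vartheta>0$ is a small constant. These rows vanish on that subspace.

**Delay.** The sites are a point $v$ and its neighbours. Put $(Qr)(v)=r(v)/H_{vv}$, and shield the neighbours from $v$ for the subspace $\operatorname{span}(e_v)$. Then

$$QHe_v=e_v. \tag{3.1}$$

The input is $v$, and the output is the last shielded point.

**Splitter.** Take a point $v$, with neighbours denoted by $w$, and a point $v'$ five steps away along an axis. Put

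$$g_v=\sum_w\frac{\kappa_{vw}}{H_{ww}}e_w+\sigma e_{v'},\qquad
\theta=\sum_w\frac{\kappa_{vw}^2}{H_{vv}H_{ww}}\le\frac{\Gamma}{\Gamma+3},$$

where $\sigma>0$ is a small constant. For $e=\xi e_v+\eta g_v$,

$$r(v)=H_{vv}(\xi-\theta\eta),\qquad r(w)=\kappa_{vw}(\eta-\xi),\qquad r(v')=\sigma H_{v'v'}\eta.$$

The remaining sites are the neighbours of $v'$ and the points at graph distance two from $v$. At each of them $r$ is a negative multiple of $\eta$, so we can shield them from $v'$. Elsewhere $r=0$.

Choose $\alpha,\alpha'\ge q_0$ with $\alpha+\alpha'=1$ and $\alpha\alpha'(1-\theta)=q_0$. This is possible because $q_0/(1-\theta)\le\frac14$. Set

$$(Qr)(v)=\frac{\alpha\,r(v)}{H_{vv}},\qquad (Qr)(w)=\frac{\alpha' r(w)}{H_{ww}},\qquad
(Qr)(v')=\frac{\alpha'(1-\theta)r(v')}{H_{v'v'}}-\frac{\sigma\alpha' r(v)}{H_{vv}}.$$

Substitution gives $QHe=\alpha(\xi-\theta\eta)e_v+\alpha'(\eta-\xi)g_v$. Consequently,

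$$(\lambda I+QH)e_v^\circ=e_v,\qquad e_v^\circ=t\big((\lambda+\alpha')e_v+\alpha'g_v\big). \tag{3.2}$$

The input is $v$. At each of the $2d\ge4$ points $w$ we have $(He_v^\circ)(w)=-\kappa_{vw}h$; these points are the *$h$-outputs*. At the last shielded point, $He_v^\circ$ is a nonzero constant times $t$; this point is the *$t$-output*. The links form one path from $v$ to the $t$-output, and the $h$-outputs have no links.

**Adder.** Take the transpose of a splitter block. Its output is $v$, and it has $2d$ *$h$-inputs* and one *$t$-input*. Since $H=H^T$, transposing (3.2) gives, for every $e$,

$$(He)(v)=(He_v^\circ)^T(\lambda I+QH)e. \tag{3.3}$$

Choose first $\sigma$ and then $\vartheta$ so small that every link satisfies $|Q_{x'x}|\le\frac12(Q_{xx}Q_{x'x'})^{1/2}$. Every block then has a uniformly positive definite symmetric part.

Place $\lfloor n/\nu\rfloor$ elements of each kind on disjoint sets of sites in $\Omega\setminus\Pi$. Let $Q_0$ consist of their blocks and the identity elsewhere.

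The second GAOR block consists of the points with odd coordinate sum that are neither ports nor sites, nor adjacent to a port or site. Thus the partition differs from the red–black partition in $O(n/\nu)$ points. Finally, put

$$H^\circ=\begin{bmatrix}0&0\\H_{21}&0\end{bmatrix},\qquad Q=Q_0-\frac{\gamma\varepsilon}{\omega}H^\circ.$$

The nonzero rows and columns of $H^\circ$ avoid all sites and ports, and $(H^\circ)^2=0$. Hence $Q$ has the properties assumed in Section 2.

### 3.2. The feedback law

Put $G=\varepsilon\tau F=(1-\tau)I+\varepsilon\tau Z$. It is bounded by $n^C$ on $\mathcal O$.

**Lemma 3.1.** *There are matrix functions $\Delta$ and $Y$ on the ports such that*

$$\|(G\Delta+\varepsilon\tau h^mY)^{-1}\|\le e^{C\nu^5}\quad\text{on }\mathcal D. \tag{3.4}$$

*The matrix $\Delta$ is diagonal, with entries of the form*

$$1-\tau^{m+1}\sum_{i=0}^{m/2-1}h^{2i}(\beta_i\,th+\beta_i'h^2). \tag{3.5}$$

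*The matrix $Y$ is a product of $O(\nu)$ rectangular matrices whose entries are sums of terms, with at most $C\nu^{33}n/s$ terms in all. All coefficients are real and bounded by $e^{C\nu^7}$.*

*Proof.* We construct an invertible matrix polynomial $U(\tau)$ whose first Taylor coefficients at $\tau=0$ and $\tau=1$ agree, up to a small error, with those of $G\Delta$.

*Step 1: the diagonal factor.* For $|\lambda|\ge C$,

$$\Phi_{X_0X_0}^{-1}=\sum_{i\ge0}(-1)^i\lambda^{-i-1}(Q_{X_0X_0}H_{X_0X_0})^iQ_{X_0X_0}.$$

The $i$th summand has range $O(i+1)$, while distinct ports are at least $s\gg m$ apart. Hence the off-diagonal entries of $G$ are $O(\tau^{m+1})$ at $\tau=0$.

The same series gives $\|Z\|\le C$ for $|\lambda|\ge C$. Therefore, on a disc $|\tau|\le(1+C\varepsilon)^{-1}$, the function $G_{xx}=(1-\tau)(1+Z_{xx}/\lambda)$ has a logarithm that vanishes at $\tau=0$ and is bounded by $C\log m$. As $\varepsilon=1/m$, the Taylor coefficients of $G_{xx}^{1/(\nu m)}$ of orders $1,\dots,m$ are $O(\log m/(\nu m))$.

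Take $\Lambda$ from Lemma 2.4, and let $\Lambda^0$ be its value at $\lambda=0$. Define

$$p_x=[G_{xx}^{1/(\nu m)}]_0^m+b_x\tau^{m+1},$$

where the real number $b_x$ is chosen to give $p_x(1)=(\varepsilon\Lambda^0_{xx})^{1/(\nu m)}=1+O(1/m)$. The moduli of the coefficients of $p_x-1$ sum to $o(1)$. Thus $|p_x-1|\le\frac12$ on $|\tau|\le1+1/m$. The matrix $\Theta=\operatorname{diag}(p_x^{\nu m})$ therefore satisfies

$$\Theta=G+O(\tau^{m+1})\ \text{ at }\tau=0,\qquad \Theta=\varepsilon\Lambda^0\ \text{ at }\tau=1.$$

Moreover, $\|\Theta^{-1}\|\le2^{\nu m}$ on $\mathcal D$, and $\|\Theta\|\le e^{C\nu^7}$ on $|\tau|\le2$.

*Step 2: the elementary factors.* Put

$$\widetilde E_i=I+\mathcal I_1(E_i-I),\qquad \widetilde E=\widetilde E_1\cdots\widetilde E_r,\qquad U=\widetilde E\Theta.$$

Each $\widetilde E_i$ is elementary. By (2.3),

$$\|U^{-1}\|\le e^{C\nu^5}\text{ on }\mathcal D,\qquad \|U\|\le e^{C\nu^7}\text{ on }\mathcal O. \tag{3.6}$$

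*Step 3: the choice of $\Delta$.* The diagonal function $(\varepsilon\tau\Lambda)^{-1}\Theta$ equals $I$ at $\lambda=0$. The $m$ functions multiplying $\beta_0,\beta_0',\beta_1,\dots$ in (3.5) vanish there to the exact orders $1,\dots,m$. Their leading coefficients are at least one, and they are bounded by $C^m$ on $\mathcal O$. We can therefore choose the coefficients successively so that

$$\Delta=(\varepsilon\tau\Lambda)^{-1}\Theta+O(\lambda^m)\quad\text{at }\lambda=0.$$

By Cauchy's estimate, each choice increases the supremum of the remainder on $|\lambda|\le n^{-2}$ by a factor at most $1+C^mn^{2m}\le e^{C\nu^4}$. So all coefficients, and $\Delta$ itself on $\mathcal O$, are bounded by $e^{C\nu^7}$.

At $\tau=0$, both $\widetilde E$ and $\Delta$ equal $I+O(\tau^{m+1})$. Hence $\mathcal I_0(U-G\Delta)=0$. At $\lambda=0$,

$$U-G\Delta=\varepsilon\tau(E_1\cdots E_r\Lambda-F)\Delta+O(\lambda^m).$$

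Lemma 2.4 and (2.3) now give $\mathcal I(U-G\Delta)=O(e^{-c\ell})$ on $\mathcal D$.

*Step 4: the choice of $Y$.* Obtain $G^\flat$ from $G$ by deleting entries at distances above $\ell s^{3/2}$. It has at most $C\ell^3n/s$ entries, and $G-G^\flat=O(e^{-c\ell})$ on $\mathcal O$ by (2.2). Put $Y=\mathcal R(U-G^\flat\Delta)$, entry by entry. Lemma 2.5 and Step 3 give

$$G\Delta+\varepsilon\tau h^mY=U+O(e^{-c\ell})\quad\text{on }\mathcal D.$$

Together with (3.6), this proves (3.4).

The polynomial $\widetilde E(\tau)$ has degree at most $L=2mr=O(\nu^4)$. Let $\psi_0,\dots,\psi_L$ be the Lagrange polynomials for the nodes $\tau=0,\dots,L$. They are bounded by $e^{C\nu^5}$ on $|\tau|\le2$. By linearity,

$$Y=\sum_{k=0}^L\widetilde E_1(k)\cdots\widetilde E_r(k)\,\mathcal R(\psi_k\Theta)-\mathcal R(G^\flat\Delta).$$

This is a product of $r+2$ matrices. From left to right, they are $[I\ \cdots\ I]$, the matrices $\operatorname{diag}(\widetilde E_i(0),\dots,\widetilde E_i(L),I)$, and the block column formed by the $\mathcal R(\psi_k\Theta)$ and $-\mathcal R(G^\flat\Delta)$. Their coefficients are bounded by $e^{C\nu^7}$. The number of terms is at most

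$$C(L\nu\ell^3+L\nu\ell+\nu\ell^4)\,n/s\le C\nu^{33}n/s. \qquad\Box$$

### 3.3. The network

A *network* joins outputs to inputs by wires with real weights, using each input and each output at most once. Every port has one input and one output. Denote the input signals by $u$ and the output signals by $y$. An input signal is the weight of its wire times the signal at the other end, or zero if it has no wire. The other network equations are as follows.

- A delay multiplies its input by a prescribed $\tau_j$.
- A splitter multiplies its input by $h$ or $t$, according to the output.
- An adder returns $h$ times the sum of its $h$-inputs, plus $t$ times its $t$-input.
- At the ports, $y_\Pi=Ze_\Pi$ and $\lambda e_\Pi+y_\Pi=u_\Pi$, with an additional unknown $e_\Pi$.

**Lemma 3.2.** *There is a network with $O(n/\nu^2)$ elements and weights bounded by $e^{C\nu^7}$ that has the following properties.*

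*(a) Every directed cycle passes through an $h$-input or an $h$-output.*

*(b) Let $\lambda\in\mathcal D$. If the listed equations hold with additive errors forming a vector $\delta$, then $\|e_\Pi\|+\|u\|\le e^{C\nu^{15}}\|\delta\|$.*

*Proof.* Consider one factor of $Y$. Copy its inputs through $\nu$ layers of splitters, making one copy for each term. Send that copy through the appropriate chain of at most $\ell$ delays, with the coefficient of the term as a wire weight. Collect the results through $\nu$ layers of adders. This realizes $h^{2\nu}$ times the factor with $O(\ell)$ elements per term. Connect these circuits in series, and append splitters to obtain a circuit for $h^{m-3}Y$.

Give each port splitters $S_i$ and adders $A_i$, for $0\le i<m/2$, wired as follows.

- An $h$-output of $S_i$ feeds $S_{i+1}$, and $A_{i+1}$ feeds an $h$-input of $A_i$.
- The $t$-output and a second $h$-output of $S_i$ each pass through $m+1$ delays $\tau$. They then enter $h$-inputs of $A_i$, with weights $\beta_i$ and $\beta_i'$ respectively.
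- The port feeds the $t$-input of $A_0$, and $A_0$ feeds $S_0$.

Let $w$ be the vector of outputs of the adders $A_0$. By (3.5), the loop from $w$ back to $w$ multiplies by $I-\Delta$.

A third $h$-output of each $S_0$ feeds the circuit for $h^{m-3}Y$. Each output of that circuit enters a final splitter. An $h$-output of this splitter feeds the corresponding port, and its $t$-output feeds the fourth $h$-input of $A_0$ with weight $-1$. Unspecified weights are one. The number of elements is at most $C(\ell\nu^{33}+m^2)n/s\le Cn/\nu^2$.

Every cycle passes through some $A_0$ and then through $S_0$. It leaves $S_0$ either by an $h$-output, or by the $t$-output, which leads to an $h$-input. This proves (a).

For (b), cut the wires carrying $w$ and $y_\Pi$. The remaining network is acyclic, has depth $O(\ell)$, and has bounded fan-in. Hence it amplifies errors by at most $e^{C\ell\nu^7}=e^{C\nu^{15}}$, and

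$$\|u\|\le e^{C\nu^{15}}(\|w\|+\|y_\Pi\|+\|\delta\|). \tag{3.7}$$

Write $\approx$ for equality up to $e^{C\nu^{15}}\|\delta\|$. The wiring gives

$$u_\Pi\approx h^{m-1}Yw,\qquad \Delta w\approx t(y_\Pi-u_\Pi).$$

Using the port equations and $h=\lambda t$, we obtain

$$Fe_\Pi\approx h^{m-1}Yw,\qquad he_\Pi\approx-\Delta w. \tag{3.8}$$

Multiply the first relation by $\varepsilon\tau h$ and the second by $G$. Subtraction yields $(G\Delta+\varepsilon\tau h^mY)w\approx0$. By (3.4), $w\approx0$, and so $Fe_\Pi\approx0$ and $he_\Pi\approx0$.

If $|\lambda|\le n^{-2}$ or $|\lambda|\ge C$, then $\|F^{-1}\|\le n^C$. At all other points of $\mathcal D$, $|h|\ge n^{-C}$. In either case $e_\Pi\approx0$. Then $y_\Pi\approx0$, and (3.7) completes the proof. □

### 3.4. The preconditioner

Build this network from the elements already placed, leaving the surplus ones unwired. A surplus delay may be assigned any $\tau_j$.

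Let $K=\exp(\nu^{16}/4)$. Give an input or output $x$ the scale $k_x=K^{-1}$ in a delay or splitter, $k_x=K$ in an adder, and $k_x=1$ at a port. Define normalizing numbers $\pi_x$, independent of $\lambda$, as follows.

- At a splitter output, $\pi_x(He_v^\circ)(x)$ equals $h$ or $t$.
- At an adder input, $(He_v^\circ)(x)$ equals $\pi_xh$ or $\pi_xt$.
- At the output of a delay $\tau_j$, $\pi_xH_{xv}=a_j$.
- In all other cases, $\pi_x=1$.

All these numbers satisfy $n^{-C}\le|\pi_x|\le n^C$.

Obtain $P_0$ from $Q_0$ by two changes. In each delay $\tau_j$, multiply the diagonal entry at $v$ by $a_j$. For each wire of weight $\alpha$ from $x$ to $x'$, insert the link

$$(P_0)_{x'x}=-\alpha\,\frac{k_x\pi_x}{k_{x'}\pi_{x'}}. \tag{3.9}$$

The preconditioner is $P=(\varepsilon/\omega)P_0$.

Every grid point has at most one incoming and one outgoing link. An $h$-output has no incoming link, and an $h$-input has no outgoing link. By Lemma 3.2(a), the links therefore form disjoint paths, all within the first block. Order that block path by path, and let $D$ be the diagonal of $P$. Then $P$ has the form (1.3).

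## 4. Comparison results

We first bound the powers of the new iteration matrix.

**Theorem 4.1.** *Fix $d\in\{2,3\}$, $\Gamma\ge1$, $0<\omega\le1$ and $0\le\gamma\le1$. There is $N_0=N_0(\Gamma,\omega,\gamma)$ with the following property. For every $N\ge N_0$ and all weights in $[1,\Gamma]$, the ordering, partition and preconditioner (1.3) constructed in Section 3 give*

$$\|T^k\|\le\exp\big(\nu^{16}-k\nu^{-180}\big)\qquad(k\ge0),$$

*where $\nu=\lceil\log_2n\rceil$. In particular, for $0<\eta\le\frac12$, every error is reduced by the factor $\eta$ in $O(\log^{200}n\,\log(1/\eta))$ steps, each costing $O(n)$ arithmetic operations. The matrix $S$ has only $O(n/\log n)$ nonzero entries, each of modulus at most $\exp(\nu^{16})$.*

*Proof.* The rows of $P_0$ at points of the second block, and at their neighbours, are rows of the identity. Hence $(P_0H)_{21}=H_{21}$ and $H^\circ P_0=H^\circ$. Formula (1.2) becomes

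$$T=I-\varepsilon\widetilde PH,\qquad \widetilde P=Q+(P_0-Q_0).$$

Fix $\lambda\in\mathcal D$ and $e\in\mathbb C^\Omega$. Put $r=He$ and $g=(\lambda I+\widetilde PH)e$. Let $-\bar u$ be the product of the matrix of links (3.9) with $r$. Define the signals

$$u_x=k_x\pi_x\bar u(x),\qquad y_x=k_x\pi_xr(x).$$

They satisfy the wire equations exactly. We show that they nearly satisfy the other network equations.

For a delay $\tau_j$ at $v$, put

$$\xi_v=\frac{\bar u(v)+(1-a_j)r(v)/H_{vv}}{\lambda+1}.$$

This is defined because $-1\notin\mathcal D$. Set

$$e'=e-\sum_{\text{splitters}}\bar u(v)e_v^\circ-\sum_{\text{delays}}\xi_ve_v,\qquad r'=He'.$$

Each subtracted vector, and its image under $H$, is supported on the sites of its own element. In particular, $e'_\Pi=e_\Pi$ and $r'_\Pi=r_\Pi$.

By (3.1) and (3.2), $(\lambda I+QH)e'$ equals $g$ plus the restriction of $\bar u$ to the adders and ports. Solve its rows in $X_0$ by Lemma 2.3. Since the adders have scale $K$, we get

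$$\|e'\|\le n^C\big(\|e_\Pi\|+\|g\|+\|u\|/K\big),\qquad
\|y_\Pi-Ze_\Pi\|\le n^C\big(\|g\|+\|u\|/K\big). \tag{4.1}$$

The rows at the ports give $\lambda e_\Pi+y_\Pi=u_\Pi+g_\Pi$.

At a splitter output $x$ we have $r(x)=\bar u(v)(He_v^\circ)(x)+r'(x)$. Its network equation thus has error at most $n^C\|e'\|/K$.

In a delay, substituting $r(v)=H_{vv}\xi_v+r'(v)$ into the definition of $\xi_v$ gives

$$(\lambda+a_j)\xi_v=\bar u(v)+(1-a_j)r'(v)/H_{vv}.$$

At its output, $r(x)=H_{xv}\xi_v+r'(x)$. The error is again at most $n^C\|e'\|/K$.

On the sites of an adder, $(\lambda I+QH)e=g+\bar u$. By (3.3), its network equation has error at most $CK\|g\|$.

Altogether,

$$\|\delta\|\le n^C\big(K\|g\|+(\|e_\Pi\|+\|u\|)/K\big).$$

Since $n^Ce^{C\nu^{15}}/K\le\frac12$, Lemma 3.2(b) yields

$$\|e_\Pi\|+\|u\|\le e^{C\nu^{15}}K\|g\|.$$

The definition of $e'$ and the equation for $(\lambda+a_j)\xi_v$ give $\|e\|\le n^C(K\|u\|+\|e'\|)$. With (4.1), it follows that $\|e\|\le K^3\|g\|$.

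For $z=1+\varepsilon\lambda$ we have $zI-T=\varepsilon(\lambda I+\widetilde PH)$. Hence $zI-T$ is invertible for all $|z|\ge1-\mu$, and its inverse has norm at most $K^3/\varepsilon\le\exp(\nu^{16})$. Cauchy's formula on $|z|=1-\mu$ now gives

$$\|T^k\|\le\exp(\nu^{16})(1-\mu)^k.$$

Finally, links occur only at the $O(n/\nu)$ sites and ports. The diagonal entries of $P_0$ are at least $n^{-C}$, so (3.9) bounds the entries of $S$ by $K^2e^{C\nu^7}\le\exp(\nu^{16})$. □

Next we compare this with the earlier preconditioners. Those in [10, 14] have at most three nonzero entries in each row and column, all within the pattern of the coefficient matrix. Their comparison proofs rest on the nonnegativity expressed in part (c) below.

**Theorem 4.2.** *Let $H,\omega,\gamma$ be as in Theorem 4.1, with $N$ sufficiently large, and take any ordering and partition. Let $P$ be real, with at most three nonzero entries in each row and column. Suppose that $\|T^k\|\le\frac12$. Then:*

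*(a) $k\ge c\log N$;*

*(b) $k\ge cN$ if $P_{xx'}=0$ whenever $H_{xx'}=0$;*

*(c) $k\ge cN^2$ if $P\ge0$ and $I-PH\ge0$ entrywise.*

*Proof.* Write $T=I-RH$, and let $\mathbf 1$ be the vector of ones. Then

$$\mathbf 1-T^k\mathbf 1=\sum_{j<k}T^jRH\mathbf 1.$$

The vector $H\mathbf 1\ge0$ is supported on the $O(N^{d-1})$ points next to the boundary. The columns of $R$ and $T$ have boundedly many nonzero entries, so the sum is supported on at most $C^kN^{d-1}$ points. Under the hypothesis of (b), both matrices have bounded range, and the support has at most $CkN^{d-1}$ points. If it has at most $n/2$ points, then $\|T^k\|\ge2^{-1/2}$. This proves (a) and (b).

For (c), let $V$ be the support of a row $p^T$ of $P$. The inequality $PH\le I$ gives $p_V^TH_{VV}\le\mathbf 1^T$. Since $|V|\le3$, the matrix $H_{VV}$ is an M-matrix with row sums at least two. Thus the entries of $P$ are bounded, and so are the row sums of $R$.

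Put $B=I-PH\ge0$, and let $B^\circ$ retain only its $(2,1)$ block. Then

$$R=\omega(I+\gamma B^\circ)P\ge0,\qquad T=(1-\omega)I+\omega(B-\gamma B^\circ+\gamma B^\circ B)\ge0.$$

Also $T\mathbf 1\le\mathbf 1$. For $v=H^{-1}\mathbf 1$, it follows that

$$0\le v-T^kv=\sum_{j<k}T^jR\mathbf 1\le Ck\,\mathbf 1.$$

Let $\varphi(x)=\prod_i\sin(\pi x_i/N)$. By the Cauchy–Schwarz inequality,

$$\mathbf 1^Tv\ge(\mathbf 1^T\varphi)^2/\varphi^TH\varphi\ge cnN^2.$$

Hence $\|v\|\ge cN^2\sqrt n$, and $\|T^k\|\ge1-Ck/N^2$. □

By (a), the count in Theorem 4.1 for a fixed error reduction is optimal up to the power of the logarithm. Parts (b) and (c) include any positive row scaling, because it can be absorbed into $P$.

## 5. Example

The splitter identities can be checked by hand on the five-point matrix.

**Example 5.1.** Let $d=2$, $\Gamma=1$ and $\kappa\equiv1$. Then $\theta=\frac14$, $q_0=\frac3{16}$ and $\alpha=\alpha'=\frac12$. Table 1 lists the values for $e=\xi e_v+\eta g_v$.

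**Table 1.** The splitter for equal weights

| site | $e$ | $He$ | $QHe$ |
|---|---|---|---|
| $v$ | $\xi$ | $4\xi-\eta$ | $\xi/2-\eta/8$ |
| neighbour of $v$ | $\eta/4$ | $\eta-\xi$ | $(\eta-\xi)/8$ |
| $v'$ | $\sigma\eta$ | $4\sigma\eta$ | $\sigma(\eta-\xi)/2$ |
| $v+(\pm1,\pm1)$ | $0$ | $-\eta/2$ | $0$ |
| $v\pm(2,0)$, $v\pm(0,2)$ | $0$ | $-\eta/4$ | $0$ |
| neighbour of $v'$ | $0$ | $-\sigma\eta$ | $0$ |

On this subspace, $QH$ acts by $\left[\begin{smallmatrix}1/2&-1/8\\-1/2&1/2\end{smallmatrix}\right]$. Its eigenvalues are $\frac14$ and $\frac34$, in agreement with $t^{-1}=(\lambda+\frac14)(\lambda+\frac34)$. In a steady state $\xi=\eta$, so all four $h$-outputs vanish. This is the zero of $h$ at $\lambda=0$ that Lemma 3.1 has to overcome.

## 6. Conclusions

For weighted least squares problems on sufficiently large two- and three-dimensional grids, with weights in a fixed range, a bidiagonal preconditioner can give the GAOR method a polylogarithmic iteration count. The polynomial counts of the earlier methods on these problems come from the signs and positions allowed for their entries, and not from the number of entries.

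The construction chooses the ordering, the partition and the row scaling, and it depends on the weights. Its exponents and the threshold $N_0$ are far outside the practical range. Its entries and the intermediate errors may be quasi-polynomially large, and we have not estimated the set-up cost. It remains open whether moderate entries suffice, and whether the result extends to all sparse M-matrices.
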